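\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CI}{\mathcal C}

\title{\textbf{How Much Credibility Can Scope Buy?\\ Choosing the Subpopulation in Gaussian Difference-in-Differences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A researcher who doubts parallel trends can report the effect for a subpopulation of cohorts chosen from the data. We ask how short an honest interval for such an effect can be, over all ways of choosing it. There are $K$ independent cohorts with Gaussian estimates, a known common covariance and unrestricted effects. Each cohort's post-treatment violation is bounded by a known Lipschitz function of its true pre-trend. We bound the shortest length from both sides by one information modulus of the distribution of pre-trends. We then give a single procedure, with finite-sample coverage of the causal effect and no sample splitting, that is shortest up to logarithmic factors at every distribution of pre-trends supported within $\log K$ standard errors of zero. For a fixed bounded distribution we find the exact limiting frontier between scope and length. When the distribution has finite support and the bound is proportional to the size of the pre-trend, honest intervals can shrink to a point if and only if some cohorts are clean and no weighted average of the other pre-trends is zero. Rules that favor flat estimated pre-trends never achieve this when confounded cohorts are present. In a two-type design we obtain the exact rate exponents, and such rules can lose a power of $K$.
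\end{abstract}

\medskip
\noindent\textbf{Keywords.} Difference-in-differences, Pre-trends, Honest inference, Choice of estimand, Instance optimality.

\smallskip
\noindent\textbf{JEL classification.} C12, C14, C23.

\section{Introduction}

Parallel trends is often believable for some treated cohorts and not for others. Arora and Chand (2026) respond by changing the estimand. They keep the cohorts whose estimated pre-trends are flat and report the effect for that subpopulation, a local average treatment effect on the treated (LATT), in the spirit of Crump et al.\ (2009). To deal with the pre-test problem of Roth (2022) they condition on the selection, following Lee et al.\ (2016), and they widen the interval by a bound on the violation that survives the screen.

Their analysis leaves the value of the trade undetermined. The surviving violation is random, so the user has to supply a bound for it. Their optimal weights take each cohort's credibility as known. They leave open both the behavior of estimated weights and inference for continuous weights without a sample split. They also point out that an optimality claim needs a link from pre-treatment to post-treatment violations. Behind these issues is one question. Given such a link, which subpopulation should be reported, and how short can its honest interval be?

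This paper answers that question in the Gaussian model with independent cohorts and a known common covariance. The link is a cohort-level version of the restrictions of Manski and Pepper (2018) and Rambachan and Roth (2023). It bounds each violation by a known Lipschitz function of the cohort's \emph{true} pre-trend, which is seen only with noise. A procedure must therefore find a credible subpopulation, show from the same data that it is credible, and correct for having selected it. We compare procedures that may choose their weights from pre-trends, outcomes, labels and added noise in any way. Coverage is required at every parameter value, with error probability $\alpha<1/5$. Length is evaluated when the true pre-trends are drawn from a distribution $G$.

There are three results. The first, and the main one, is instance optimality (Theorem~\ref{thm:main}). A modulus $\Phi_G$ bounds the shortest honest length from both sides at every $G$. One procedure, which does not know $G$, comes within a factor polynomial in $A$ and $\log K$ of that length whenever $G$ is supported within $A$ standard errors of zero. Its competitors are allowed to be designed for $G$. The key step is a duality. Either some weighting of cohorts comes with a finite-sample certificate of a given precision, or there are statistically similar worlds in which all weightings are that far off at once.

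The second result is the limiting frontier for a fixed bounded $G$ (Theorem~\ref{thm:frontier}). If the weights must be spread over at least a share $s$ of the cohorts, the optimal half-length converges to the average posterior violation bound among the best share $s$. For a relative-magnitudes link and finitely many types of pre-trend, intervals can shrink to a point exactly when clean cohorts exist and the remaining pre-trends cannot cancel under any weighting. With violations of both signs, even a 99 percent share of clean cohorts is not enough.

The third result shows that flatness is the wrong criterion (Theorem~\ref{thm:rates}). When violations have one sign, the most credible cohorts are those whose estimated pre-trends lean the other way. With one pre-period, a relative-magnitudes link and confounded cohorts at $\sqrt{2r\log K}$ standard errors, the best possible rate is $K^{-1/4+o(1)}$. It is reached from $r=(5-2\sqrt6)/4\approx0.025$ onward. Rules that favor flat pre-trends need $r\ge1/4$.

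Earlier work treats parts of this problem. Armstrong and Koles\'ar (2018) and Rambachan and Roth (2023) study optimal inference for a fixed target. Kwon and Roth (2024) put a prior on the violation, whereas our coverage uses none. Hoshino and Nakano (2026) give valid inference after selecting controls, and Ota (2027) shows in the Lasso setting how long conditional intervals become when many variables are selected. Chen et al.\ (2025) estimate the welfare of threshold selection rules at nearly parametric rates. Our difficulty is different, since bounding a violation involves a nonsmooth functional of the kind studied by Cai and Low (2011). The closest work is Ignatiadis and Wager (2022), who build bias-aware intervals for a given functional of a latent distribution, and Eckles et al.\ (2025), who optimize weights against latent confounding in regression discontinuity designs. To our knowledge, no earlier result bounds the length from below over all data-dependent choices of subpopulation and attains the bound distribution by distribution.

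The methods have several sources. Moduli of continuity go back to Donoho and Liu (1991), and the distribution-specific benchmark follows Cai, Low and Xia (2013). Obtaining a procedure by dualizing a lower bound is the approach of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) for a fixed functional. Our certificates are e-values in the sense of Gr\"unwald, de Heide and Koolen (2024). What we add is that the weights defining the target are themselves the multipliers of the dual problem.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:honest} constructs honest intervals and Section~\ref{sec:short} proves near optimality. Section~\ref{sec:trade} derives the frontier and the rates, and Section~\ref{sec:conc} concludes.

\section{Choosing the credible subpopulation}\label{sec:setup}

\subsection{Setup}

There are $K\ge2$ treated cohorts. For cohort $g$, let $X_g\in\R^p$ be the vector of estimated pre-treatment coefficients, standardized to have identity covariance. Let $Y_g$ be the aggregated post-treatment estimate. Write $\mu_g$ for the true pre-trend, $\tau_g$ for the causal effect and $\delta_g$ for the post-treatment violation.

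\begin{assumption}[Maintained conditions]\label{ass:main}
(i) With $(Z_g,\xi_g)$ independent $\mathcal N(0,I_{p+1})$ vectors, and with $\rho\in\R^p$ and $\sigma>0$ known,
\[
X_g=\mu_g+Z_g,\qquad Y_g=\tau_g+\delta_g+\varepsilon_g,\qquad \varepsilon_g=\rho'Z_g+\sigma\xi_g .
\]
(ii) For a known $M$-Lipschitz function $m:\R^p\to[0,\infty)$, we have $|\delta_g|\le m(\mu_g)$ for all $g$. The parameters are otherwise unrestricted.
\end{assumption}

The vector $\rho$ carries the correlation between pre- and post-treatment errors that causes pre-test bias. A relative-magnitudes restriction makes $m$ a norm, and a level bound makes it constant. We maintain Assumption~\ref{ass:main} and fix $\alpha\in(0,1/5)$ throughout. The constants $c,C>0$ may change from line to line. In Sections~\ref{sec:setup}--\ref{sec:short} they depend only on $(p,\rho,\sigma,m,\alpha)$.

\subsection{Estimand and benchmark}

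\begin{definition}[Honest procedures]
A procedure maps $(X,Y)$, and possibly an independent random seed, to weights $\lambda_g\ge0$ summing to one and an interval $\CI$. It is \emph{honest} if $\Pr(\sum_g\lambda_g\tau_g\in\CI)\ge1-\alpha$ at every $(\mu,\tau,\delta)$ allowed by Assumption~\ref{ass:main}.

It \emph{attains half-length $L$ at $G$} if $\Pr(|\CI|>2L)\le\alpha$ for every $\tau\in\R^K$ when $\delta=0$ and the $\mu_g$ are independent draws from $G$. Let $L_K^*(G)$ be the infimum of the half-lengths attained at $G$ by honest procedures.
\end{definition}

Coverage is for the causal LATT of the reported subpopulation, and it is not conditional on the weights. Asking for short intervals only at $\delta=0$ strengthens our lower bounds. The lengths of our own intervals depend on $X$ alone, so the upper bounds hold for every $\delta$.

\subsection{The credibility modulus}

Let $P_G$ be the law of $(\mu,X,\varepsilon)$ for one cohort with $\mu\sim G$. Let $f_G$ be the density of $X$, and write $\E_\mu$ for expectation at a fixed $\mu$. The posterior violation bound is
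\[
b_G(x)=\E_{P_G}[\,m(\mu)\mid X=x\,].
\]
A researcher who could take $G$ on trust would keep the cohorts with small $b_G(X_g)$. An honest researcher must also allow for other worlds that generate similar data.

A \emph{scenario} is a pair $Q=(Q_+,Q_-)$ of laws for $(\mu,X,\varepsilon)$ under which $X$ has the same density $q$. With $G_\pm$ the law of $\mu$ under $Q_\pm$, define
\begin{align*}
\mathrm{cost}_G(Q)&=\KL(q\,\|\,f_G)+\KL(Q_+\|P_{G_+})+\KL(Q_-\|P_{G_-}),\\
\Delta_Q(x)&=\tfrac12\big\{\E_{Q_+}[m(\mu)+\varepsilon\mid X=x]+\E_{Q_-}[m(\mu)-\varepsilon\mid X=x]\big\}.
\end{align*}
The cost is convex in $Q$. By the chain rule, replacing $G_\pm$ by any other laws can only increase it. The quantity $2\Delta_Q(x)$ is the gap between the effects implied for a cohort at $x$ when violations point up in the first world and down in the second.

\begin{definition}[Credibility modulus]
For $\eta>0$,
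\[
\Phi_G(\eta)=\sup\big\{L:\ \text{some $Q$ has }\mathrm{cost}_G(Q)\le\eta\text{ and }\Delta_Q(x)\ge L\text{ for $q$-almost every }x\big\}.
\]
\end{definition}

The gap is required at every $x$ because the researcher is free to move the target.

\begin{lemma}[Properties of the modulus]\label{lem:mod}
(a) If $\int(L-b_G)_+^2f_G\le\sigma^2\eta$, then $\Phi_G(\eta)\ge L$. In particular $\Phi_G(\eta)\ge\sigma\sqrt\eta$.
(b) For $n\ge1$, $\Phi_G(\eta)\ge c\min\{\Phi_G(n\eta),1\}/n$.
(c) If $G$ is supported on $\{|\mu|\le A\}$, then $\Phi_G(\eta)\le C(1+A+\eta)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Honest inference}\label{sec:honest}

\begin{definition}[Certificate]
A certificate is a triple $(u,w_+,w_-)$ of bounded Borel functions on $\R^p$, with $u\ge0$, such that for both signs
\begin{equation}\label{eq:cert}
\E_\mu\exp\big\{u(X)\,(m(\mu)\pm\varepsilon)-w_\pm(X)\big\}\le1\qquad\text{for every }\mu\in\R^p.
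\end{equation}
\end{definition}

The function $u$ weights the cohorts. The functions $w_\pm$ are observable allowances for the violation, the selection bias and the noise together. Given a slack $H$, a certificate reports $\lambda_g\propto u(X_g)$ and
\begin{equation}\label{eq:ci}
\CI=\Big\{\theta:\ -H-\sum_gw_-(X_g)\le\sum_gu(X_g)(Y_g-\theta)\le H+\sum_gw_+(X_g)\Big\}.
\end{equation}
If every $u(X_g)$ is zero it reports equal weights, and $\CI$ is then $\R$ or empty.

\begin{proposition}[Finite-sample coverage]\label{prop:cover}
Fix a countable family of certificates and numbers $\pi_k>0$ with $\sum_k\pi_k\le1$. Give certificate $k$ the slack $H_k=\log\{2/(\alpha\pi_k)\}$. Any procedure that picks one certificate, using the data in any way, and reports its weights and interval is honest.
\end{proposition}

\begin{proof}
Independence, \eqref{eq:cert} and Markov's inequality show that for certificate $k$ and each sign,
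\[
\Pr\Big(\sum_g\big\{u(X_g)(m(\mu_g)\pm\varepsilon_g)-w_\pm(X_g)\big\}>H_k\Big)\le\alpha\pi_k/2 .
\]
With probability at least $1-\alpha$ none of these events occurs. Since $\pm(Y_g-\tau_g)\le m(\mu_g)\pm\varepsilon_g$, every interval \eqref{eq:ci} then contains its own target.
\end{proof}

The weights may be continuous, and no bound on the surviving violation has to be supplied. It remains to show that good certificates exist.

\begin{lemma}[Duality]\label{lem:dual}
For every $G$, every $\eta>0$ and every $L>\Phi_G(\eta)$, there is a certificate with
\begin{equation}\label{eq:dual}
\int e^{\,w_++w_--2Lu}\,f_G\le e^{-\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose there is none. We construct a scenario with cost at most $\eta$ and $\Delta_Q\ge L$, which contradicts $L>\Phi_G(\eta)$.

\emph{Step 1: least favorable laws.} Let $\mathcal T$ be the convex set of bounded Borel triples $(u,w_+,w_-)$ with $u\ge0$ such that, outside some ball, $u=0$ and $w_\pm$ equal constants $w_\pm(\infty)$. Let $F_\pm(\mu)$ be the left side of \eqref{eq:cert}. As $|\mu|\to\infty$, the ball contributes at most $e^{O(|\mu|)-|\mu|^2/2}$ to it. So $F_\pm$ is positive and continuous on the compact space $\R^p\cup\{\infty\}$, with $F_\pm(\infty)=e^{-w_\pm(\infty)}$. For probability measures $\Gamma_\pm$ on that space put
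\[
J=\log\int F_+\,d\Gamma_++\log\int F_-\,d\Gamma_-+\log\int e^{\,w_++w_--2Lu}f_G .
\]
Adding $\log\max F_\pm$ to $w_\pm$ turns any triple in $\mathcal T$ into a certificate. Hence $\max_{\Gamma_\pm}J\ge-\eta$ for every triple.

By H\"older's inequality $J$ is convex in the triple. It is concave and weakly continuous in $(\Gamma_+,\Gamma_-)$, which ranges over a compact convex set. Under these conditions the infimum and maximum can be exchanged (Fan, 1953). So one pair $\Gamma_\pm$ has $J\ge-\eta$ on all of $\mathcal T$. Neither measure is concentrated at infinity. If $\Gamma_+$ were, then $u=w_-=0$ and $w_+=N\mathbf 1\{|x|>R\}$ would give $J\to-N$ as $R\to\infty$, for any $N$. The same argument applies to $\Gamma_-$.

\emph{Step 2: pointwise minimization.} With $\varphi$ the standard normal density, define for scalar $v\ge0$
\[
\Lambda_\pm(x,v)=\int_{\R^p}\varphi(x-\mu)\exp\big\{v\,[m(\mu)\pm\rho'(x-\mu)-L]+\sigma^2v^2/2\big\}\,\Gamma_\pm(d\mu).
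\]
Put $f_\pm=\Lambda_\pm(\cdot,0)$. The function $\log(\Lambda_+\Lambda_-)$ is smooth, with second derivative in $v$ at least $2\sigma^2$. It therefore has a unique minimizer $u^*(x)\in[0,\infty)$, which is continuous in $x$. From now on evaluate $\Lambda_\pm$ at $u^*(x)$, and set
\[
h=(f_G\Lambda_+\Lambda_-)^{1/3}\le(f_Gf_+f_-)^{1/3},\qquad z=\int h\in(0,1].
\]
On $\{|x|\le R\}$ take $u=u^*$ and $e^{w_\pm}=e^{Lu^*}\Lambda_\pm/h$. Elsewhere take $u=0$ and $w_\pm=N$. This triple lies in $\mathcal T$. Written as integrals over $x$, all three integrals in $J$ have integrand $h$ on the ball. Thus
\[
e^{-\eta}\le(z+e^{-N})^2\Big(z+e^{2N}\int_{|x|>R}f_G\Big).
\]
Letting $R\to\infty$ and then $N\to\infty$ gives $z^3\ge e^{-\eta}$.

\emph{Step 3: the scenario.} Let $\tilde G_\pm$ be the normalized restriction of $\Gamma_\pm$ to $\R^p$, so that $f_{\tilde G_\pm}\ge f_\pm$. Under $Q_\pm$ let $X$ have density $q=h/z$. Given $X=x$, let $(\mu,\varepsilon)$ have density
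\[
\exp\{u^*(x)(m(\mu)\pm\varepsilon-L)\}\,f_\pm(x)/\Lambda_\pm(x)
\]
relative to its conditional law under $P_{\tilde G_\pm}$. The derivative of $\log(\Lambda_+\Lambda_-)$ at $u^*$ is $2(\Delta_Q-L)$. The first-order conditions give
\[
\Delta_Q\ge L,\qquad u^*\,(\Delta_Q-L)=0 .
\]
By the second relation, the two conditional divergences at $x$ sum to $\log\{f_+f_-/(\Lambda_+\Lambda_-)\}$. The chain rule now yields
\[
\mathrm{cost}_G(Q)\le\int q\log\frac{q^3}{f_G\Lambda_+\Lambda_-}=-3\log z\le\eta .\qedhere
\]
\end{proof}

\begin{remark}[Unequal cohorts and shared controls]
The proof of Proposition~\ref{prop:cover} is unchanged if each cohort has its own known covariance and link, and its own triple satisfying \eqref{eq:cert}. Suppose next that a shared comparison group adds errors $(\zeta_g,\tilde\zeta_g)$ to $(X_g,Y_g)$, independent of the cohorts' own errors. Given these errors, the model holds with pre-trends $\mu_g+\zeta_g$ once each $\tau_g$ is moved by at most $M|\zeta_g|+|\tilde\zeta_g|$. Widening the interval by the $1-\alpha'$ quantile of the maximum of these quantities gives coverage at least $1-\alpha-\alpha'$. The optimality results below are for Assumption~\ref{ass:main}.
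\end{remark}

\section{The shortest honest interval}\label{sec:short}

\begin{theorem}[Instance optimality]\label{thm:main}
Maintain Assumption~\ref{ass:main}.
\begin{enumerate}
\item[(i)] For every distribution $G$ on $\R^p$,
\[
\frac{c}{\sqrt{\log K}}\,\Phi_G\Big(\frac cK\Big)\ \le\ L_K^*(G)\ \le\ \Phi_G\Big(\frac{3\log(2/\alpha)}K\Big).
\]
\item[(ii)] There is one honest, nonrandomized procedure with the following property. For every $A\ge1$ and every $G$ supported on $\{|\mu|\le A\}$, it attains at $G$ the half-length
\[
\Phi_G\Big(\frac{C(A^2+\log K)^{p+1}}K\Big)+\frac2K\ \le\ C'(A^2+\log K)^{2p+3}\,L_K^*(G).
\]
\end{enumerate}
The constants depend only on $(p,\rho,\sigma,m,\alpha)$.
\end{theorem}

The procedure uses neither $A$ nor $G$, and it is honest for unbounded pre-trends. The distribution $G$ may change with $K$. In particular, whenever $A$ is polylogarithmic and some honest procedure has half-length $K^{-\gamma}$, this one has half-length at most $K^{-\gamma+o(1)}$.

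The proof uses two further lemmas. The first restricts the weights of any short honest procedure. For a scenario $Q$, write
\[
V_Q(x)^2=\sum_\pm\mathrm{Var}_{Q_\pm}(m(\mu)\pm\varepsilon\mid X=x).
\]

\begin{lemma}[What honesty requires]\label{lem:lower}
There are constants $\epsilon,\kappa,C>0$ for which the following holds. Let an honest procedure attain half-length $L$ at $G$, and let $\mathrm{cost}_G(Q)\le\epsilon/K$. Then there is a law $\nu$ such that, when $X\sim q^{\otimes K}$ and independently $Y\sim\nu$, with probability at least $\kappa$ the reported weights satisfy
\begin{equation}\label{eq:lower}
\|\lambda\|_2\le2L/\sigma,\qquad\sum_g\lambda_g\Delta_Q(X_g)\le L+C\|\lambda\|_2\max_gV_Q(X_g).
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=(1-5\alpha)/4$. Any random seed is conditioned on together with $Y$. Consider three models in which the triples $(\mu_g,X_g,\varepsilon_g)$ are i.i.d. They are $P_G$ with $\delta_g=0$, and $P_{G_\pm}$ with $\delta_g=\pm m(\mu_g)$. In each, draw $\tau\sim\nu=\mathcal N(0,N^2I_K)$ independently.

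The joint law of the triples and $Y$ is within total variation $\E\min\{1,\|\delta+\varepsilon\|_2/N\}$ of the law under which $Y\sim\nu$ is independent of the triples. This distance tends to zero as $N\to\infty$. We use the independent versions, in which the target is $\lambda'(Y-\delta-\varepsilon)$. Each has noncoverage probability at most $\alpha+o(1)$. The first also has $\Pr(|\CI|>2L)\le\alpha+o(1)$.

In the first model the target is normal given $(\mu,X,Y)$, with standard deviation $\sigma\|\lambda\|_2$. If $|\CI|\le2L<\sigma\|\lambda\|_2$, it is missed with conditional probability above $1/2$. Hence the event
\[
B=\{|\CI|\le2L,\ \|\lambda\|_2\le2L/\sigma\}
\]
has probability at least $1-3\alpha-o(1)$.

Now draw $X\sim q^{\otimes K}$ and $Y\sim\nu$. Given these, draw $(\mu_g^\pm,\varepsilon_g^\pm)$ independently from $Q_\pm(\cdot\mid X_g)$. Apply Pinsker's inequality to each of the three terms of the cost. With probability at least $1-5\alpha-3\sqrt{\epsilon/2}-o(1)$, the event $B$ holds and $\CI$ contains both
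\[
\lambda'Y-\sum_g\lambda_g\{m(\mu_g^+)+\varepsilon_g^+\}\quad\text{and}\quad\lambda'Y+\sum_g\lambda_g\{m(\mu_g^-)-\varepsilon_g^-\}.
\]
Choose $\epsilon$ small and $N$ large so that this probability is at least $2\kappa$. On this event the second point minus the first is at most $2L$. Given $(X,Y)$, that difference has mean $2\sum_g\lambda_g\Delta_Q(X_g)$ and variance at most $\|\lambda\|_2^2\max_gV_Q(X_g)^2$. Chebyshev's inequality, with failure probability $\kappa$, gives \eqref{eq:lower}.
\end{proof}

The second lemma is a crude form of the entropy bounds for normal mixtures in Ghosal and van der Vaart (2001).

\begin{lemma}[Brackets]\label{lem:brackets}
For each integer $A\ge1$ there is a set $\mathcal B_A$ of nonnegative functions with $\log|\mathcal B_A|\le C(A^2+\log K)^{p+1}$ and the following property. For every $G$ supported on $\{|\mu|\le A\}$, some $f\in\mathcal B_A$ has $f\le f_G$ and $\int f\ge1-\alpha/(2K)$.
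\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound in (i).} Let $Q$ have cost at most $\epsilon/K$ and $\Delta_Q\ge L_0$. Write $Z=X-\mu$. Since $|m(\mu)-m(X)|\le M|Z|$,
\[
\E_{q^{\otimes K}}\max_gV_Q(X_g)^2\le C\sum_\pm\E_{Q_\pm^{\otimes K}}\max_g(|Z_g|^2+\varepsilon_g^2)\le C\log K .
\]
The last step uses the inequality
\begin{equation}\label{eq:dv}
\E_{P'}F\le\KL(P'\|P)+\log\E_Pe^F
\end{equation}
with $P=P_{G_\pm}^{\otimes K}$ and $F$ a small multiple of the maximum, for which $\E_Pe^F\le CK$. By Markov's inequality, $\max_gV_Q(X_g)\le C\sqrt{\log K}$ outside an event of probability $\kappa/2$. So if an honest procedure attains $L$, then \eqref{eq:lower} gives $L_0\le CL\sqrt{\log K}$.

\emph{Upper bound in (i).} For $L\ge0$, the interval \eqref{eq:ci} has length at most $2L$ outside the event
\[
E=\Big\{\sum_g(2Lu-w_+-w_-)(X_g)\le2H\Big\}.
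\]
This includes the case $\sum_gu(X_g)=0$, where the interval is empty outside $E$. Take $\eta=3\log(2/\alpha)/K$ and any $L>\Phi_G(\eta)$. Use the single certificate of Lemma~\ref{lem:dual} with $H=\log(2/\alpha)$. Markov's inequality and \eqref{eq:dual} give $\Pr(E)\le e^{2H-K\eta}\le\alpha$.

\emph{Part (ii).} Give each pair $(A,f)$, with $A$ a positive integer and $f\in\mathcal B_A$, the weight $2^{-A}/|\mathcal B_A|$. Let $H_A$ be the resulting slack and put $\eta_A=\{2H_A+\log(2/\alpha)\}/K$. Let $L(A,f)$ be the infimum of the $L\ge0$ for which some certificate has
\[
\int e^{\,w_++w_--2Lu}f\le e^{-\eta_A}.
\]
When it is finite, fix a certificate that satisfies this inequality at $L=L(A,f)+1/K$. The procedure lists these certificates and reports the first whose interval is within $1/K$ of the infimum of their lengths. It is honest by Proposition~\ref{prop:cover}.

Let $G$ be supported on $\{|\mu|\le A\}$, with $A$ rounded up to an integer, and let $f$ be its bracket. Because $f\le f_G$, Lemma~\ref{lem:dual} gives $L(A,f)\le\Phi_G(\eta_A)$. For the corresponding certificate,
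\[
\Pr(E)\le1-\Big(\int f\Big)^K+\int_Ef^{\otimes K}\le\frac\alpha2+e^{2H_A-K\eta_A}=\alpha .
\]
With $\mathcal H=(A^2+\log K)^{p+1}$ we have $\eta_A\le C\mathcal H/K$, which proves the stated half-length. Finally, parts (c) and (b) of Lemma~\ref{lem:mod}, followed by (i), give
\[
\Phi_G(C\mathcal H/K)\le C_1\mathcal H\min\{\Phi_G(C\mathcal H/K),1\}\le C_2\mathcal H^2\Phi_G(c/K)\le C_3\mathcal H^2\sqrt{\log K}\,L_K^*(G).
\]
The term $2/K$ is absorbed by Lemma~\ref{lem:mod}(a).
\end{proof}

\section{When the trade pays}\label{sec:trade}

\subsection{The frontier}

Say that a procedure has \emph{scope $s$} if its weights always satisfy $\max_g\lambda_g\le1/(sK)$. Scope one forces the equally weighted ATT. Let $L_K^*(G,s)$ be the benchmark restricted to procedures of scope $s$. With $B_G^{-1}$ the quantile function of $b_G(X)$ under $f_G$, define
\[
\mathcal F_G(s)=\frac1s\int_0^sB_G^{-1}(v)\,dv .
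\]

Call a procedure a \emph{flatness rule} if, for some fixed norm, $\|X_g\|<\|X_h\|$ implies $\lambda_g\ge\lambda_h$. For cohorts of equal size, the screen of Arora and Chand (2026) is a flatness rule at any threshold, fixed or chosen from the data. So is their feasible soft weighting.

\begin{theorem}[Scope--credibility frontier]\label{thm:frontier}
Let $G$ be fixed with bounded support, and let $K\to\infty$.
\begin{enumerate}
\item[(i)] For each $s\in(0,1)$, $L_K^*(G,s)\to\mathcal F_G(s)$. The limit is achieved by a procedure that does not depend on $G$. For the ATT, $\liminf L_K^*(G,1)\ge\mathcal F_G(1)=\int m\,dG$.
\item[(ii)] $L_K^*(G)\to0$ if and only if $\inf_xb_G(x)=0$.
\item[(iii)] Suppose $m$ is a norm and $G$ has finite support. Then $L_K^*(G)\to0$ if and only if $G(\{0\})>0$ and $0$ is not in the convex hull of the nonzero support points. Unless $G(\{0\})=1$, the half-lengths attained by honest flatness rules stay bounded away from zero.
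\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In the limit, giving up any fixed amount of scope strictly shortens the interval whenever $b_G$ is not constant. The right screen is a level set of $b_G$. The gain is bounded, however, because noise lets confounded cohorts pass for clean ones. A similar obstruction limits false discovery control (Chi, 2007). For example, let $m(\mu)=M|\mu|$, with 70 percent of cohorts clean and the rest split evenly at $\pm2$. The frontier falls from $0.6M$ at full scope to about $0.11M$ as $s\to0$, and no further.

Part (iii) gives a second role to the cancellation that Arora and Chand emphasize. They observe that cohort pre-trends can wash out of a pooled event study. If the confounded pre-trends can wash out under \emph{some} weighting, then no subpopulation admits a shrinking honest interval.

\subsection{Rates}

Even clean cohorts have to be shown to be clean. This imposes a floor of the kind found by Li (1989) for confidence balls, and moving the target does not remove it.

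\begin{proposition}[A universal floor]\label{prop:floor}
If $m$ is a norm, then $L_K^*(G)\ge cK^{-1/4}/\sqrt{\log K}$ for every $G$, with $c$ independent of $G$.
\end{proposition}

\begin{proof}
For $v\le1/2$, draw $\mu_0\sim G$, $W\sim\mathcal N(0,vI)$, $Z\sim\mathcal N(0,(1-v)I)$ and $\xi\sim\mathcal N(0,1)$ independently. Let $Q_+=Q_-$ be the law of
\[
\mu=\mu_0+W,\qquad X=\mu+Z,\qquad\varepsilon=\rho'Z+\sigma\xi .
\]
Then $q=f_G$, and the cost is $p\{-v-\log(1-v)\}\le pv^2$. Given $(X,\mu_0)$, the vector $\mu$ is normal with covariance $v(1-v)I$. As $m$ is convex and symmetric, the expectation of $m$ under such a law is smallest when it is centered. Hence $\Delta_Q\ge c\sqrt v$. Take $v$ to be a small multiple of $K^{-1/2}$ and apply Theorem~\ref{thm:main}(i).
\end{proof}

The next result says how informative the pre-trends must be for this floor to be reached.

\begin{theorem}[Exact exponents]\label{thm:rates}
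Let $p=1$ and $m(\mu)=M|\mu|$ with $M>0$. Fix $\pi\in(0,1)$ and $r>0$, and put $a=\sqrt{2r\log K}$. Let $G$ put mass $1-\pi$ at zero, and let $K\to\infty$.
\begin{enumerate}
\item[(i)] If the remaining mass is split evenly between $\pm a$, then $L_K^*(G)=K^{-\min(r,1/4)+o(1)}$.
\item[(ii)] If the remaining mass is at $a$, then $L_K^*(G)=K^{-\gamma(r)+o(1)}$, where
\[
\gamma(r)=\begin{cases}2\sqrt{r(1+2r)}-3r,&r<r_0,\\[2pt] 1/4,&r\ge r_0,\end{cases}\qquad r_0=\frac{5-2\sqrt6}4 .
\]
\item[(iii)] In the design of (ii), the best half-length among honest flatness rules is $K^{-\min(r,1/4)+o(1)}$.
\end{enumerate}
The procedure of Theorem~\ref{thm:main}(ii) attains the rates in (i) and (ii).
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For every $r<1/4$ we have $\gamma(r)>r$, so flatness rules lose a power of $K$ however their intervals are built. A cohort with a negative estimated pre-trend is less likely to be confounded than one with a flat estimate. Its regression to the mean can be estimated and removed, whereas its violation can only be bounded.

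\section{Conclusion}\label{sec:conc}

With a known link from pre-trends to violations, choosing the subpopulation and bounding its effect form a single statistical problem. In the Gaussian model we have solved it up to logarithmic factors at every distribution of pre-trends with polylogarithmic support, and exactly in the limit for a fixed bounded distribution and fixed scope. Credibility is governed by the posterior violation given the estimated pre-trend. It need not be greatest where the estimate is flattest.

The results have limits. Coverage holds for every $K$, but the length comparisons are informative only with many cohorts. The logarithmic powers are not optimized, and we do not claim that the procedure can be computed efficiently. The covariance is taken as known. The gains from selecting far in the tail rely on the Gaussian model being accurate there.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

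Armstrong, T.~B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.

Arora, P. and A. Chand (2026). Trading scope for credibility in difference-in-differences. arXiv:2608.16867.

Cai, T.~T. and M.~G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

Cai, T.~T., M.~G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41, 722--750.

Chen, J., L. Lei, T. Sudijono, L. Sun and T. Xie (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Chi, Z. (2007). On the performance of FDR control: Constraints and a partial solution. \emph{Annals of Statistics} 35, 1409--1431.

Crump, R.~K., V.~J. Hotz, G.~W. Imbens and O.~A. Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96, 187--199.

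Donoho, D.~L. and R.~C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2025). Noise-induced randomization in regression discontinuity designs. \emph{Biometrika} 112.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

Ghosal, S. and A.~W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics} 29, 1233--1263.

Gr\"unwald, P., R. de Heide and W. Koolen (2024). Safe testing. \emph{Journal of the Royal Statistical Society B} 86, 1091--1128.

Hoshino, T. and R. Nakano (2026). Valid tests and confidence intervals in difference-in-differences. arXiv:2610.01464.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117, 1149--1166.

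Juditsky, A. and A. Nemirovski (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics} 37, 2278--2300.

Kwon, S. and J. Roth (2024). (Empirical) Bayes approaches to parallel trends. \emph{AEA Papers and Proceedings} 114, 606--609.

Lee, J.~D., D.~L. Sun, Y. Sun and J.~E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.

Manski, C.~F. and J.~V. Pepper (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. \emph{Review of Economics and Statistics} 100, 232--244.

Ota, H. (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

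Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies} 90, 2555--2591.

Roth, J. (2022). Pretest with caution: Event-study estimates after testing for parallel trends. \emph{American Economic Review: Insights} 4, 305--322.

\endgroup

\appendix
\section{Omitted proofs}\label{app}

The \emph{truthful scenario} is $Q_+=Q_-=P_G$. It has cost zero and $\Delta_Q=b_G$. If $G$ is supported on $\{|\mu|\le A\}$, it has $V_Q\le C(1+A)$.

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
Starting from the truthful scenario, add $\pm d(X)$ to $\varepsilon$ under $Q_\pm$. The result has cost $\sigma^{-2}\int d^2f_G$ and $\Delta_Q=b_G+d$. Taking $d=(L-b_G)_+$ proves (a).

For (b), let $Q$ have cost at most $n\eta$ and $\Delta_Q\ge L$, with $0<L\le1$. Put $S=\{q<f_G/2\}$. Then
\[
n\eta\ge\int(\sqrt q-\sqrt{f_G})^2\ge\tfrac1{12}\int_Sf_G .
\]
Let $Q^0$ be the shifted scenario with $d=\sigma(24n)^{-1/2}\mathbf 1_S$. It has cost at most $\eta/2$. With $t=1/(2n)$, the mixture $(1-t)Q^0+tQ$ has cost at most $\eta$ by convexity.

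The gap function of the mixture is an average of $\Delta_{Q^0}\ge0$ and $\Delta_Q$, with weight $tq/\{(1-t)f_G+tq\}$ on the latter. Outside $S$ this weight is at least $t/2$, so the gap is at least $L/(4n)$. On $S$ the gap is at least $\min\{L,\sigma(24n)^{-1/2}\}$. Both bounds are at least $cL/n$.

For (c), integrate $\Delta_Q\ge L$ against $q$ and use $m(\mu)\le m(0)+M|X|+M|Z|$. By \eqref{eq:dv}, $\E_q|X|\le\eta+A+C$ and $\E_{Q_\pm}(|Z|+|\varepsilon|)\le\eta+C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:brackets}]
Choose $R\ge A$ with $R^2\le C(A^2+\log K)$ so that every such $f_G$ has mass at most $\alpha/(4K)$ outside the ball $B_R$. Put $e_0=\min\{1,\alpha/(8K\,\mathrm{vol}\,B_R)\}$, so that $\log(1/e_0)\le C(A^2+\log K)$. In
\[
f_G(x)=\varphi(x)\int e^{x'\mu}e^{-|\mu|^2/2}\,G(d\mu),
\]
replace $e^{x'\mu}$ by its Taylor polynomial of degree less than $D$. On $B_R$ the error is at most $e^{R^2}(eR^2/D)^D$. This is at most $e_0/2$ for some $D\le C(A^2+\log K)$.

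The approximants lie in a space of dimension at most $D^p$ and have supremum norm at most $2$ on $B_R$. That set has an $e_0/2$-net of size at most $(1+8/e_0)^{D^p}$. Let $\mathcal B_A$ consist of the functions $(\tilde f-e_0)_+\mathbf 1_{B_R}$ for $\tilde f$ in the net. For each $G$, one of them lies between $f_G-2e_0$ and $f_G$ on $B_R$. Its integral is at least $1-\alpha/(2K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Constants here may depend on $G$.

\emph{Lower bound in (i).} Let $s\in(0,1]$. Scope $s$ gives $\|\lambda\|_2^2\le1/(sK)$. With $b_0=B_G^{-1}(s)$, it also gives
\[
\sum_g\lambda_gb_G(X_g)\ge b_0-\frac1{sK}\sum_g(b_0-b_G(X_g))_+ .
\]
The right side converges in probability to $\mathcal F_G(s)$. Lemma~\ref{lem:lower} with the truthful scenario now yields $L_K^*(G,s)\ge\mathcal F_G(s)-o(1)$.

\emph{Upper bound in (i).} Let $S$ be a finite union of bounded boxes with rational corners, and let $k$ be a positive integer. The functions $\mu\mapsto\E_\mu[\mathbf 1_S(X)(m(\mu)\pm\varepsilon)]$ belong to $C_0(\R^p)$.

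The functions $\mu\mapsto\E_\mu v(X)$, with $v$ bounded and compactly supported, are dense in $C_0(\R^p)$. Indeed, a finite signed measure that annihilates them has zero convolution with $\varphi$, and so has zero Fourier transform. Choose $v_\pm$ approximating the two functions above to within $1/k$, and set
\[
h_\pm=\mathbf 1_S(X)(m(\mu)\pm\varepsilon)-v_\pm(X)-2/k .
\]
Then $\E_\mu h_\pm\le-1/k$ for all $\mu$. Also $\sup_\mu\E_\mu e^{|h_\pm|}<\infty$, because $|\mu|\le\sup_S|x|+|Z|$ when $X\in S$. For $t\in(0,1]$ we have $e^{th}\le1+th+t^2e^{|h|}$. Hence $(t\mathbf 1_S,\,t(v_++2/k),\,t(v_-+2/k))$ is a certificate for some $t>0$.

This defines a countable family that depends on neither $G$ nor $K$. Give it fixed positive weights summing to one. Among the members whose reported weights meet the scope requirement, report the first whose length is within $1/K$ of the infimum. Such members exist, since $S$ can contain all the data.

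Since $X$ has a density and $b_G$ is bounded, for each $k$ some $S$ has $\Pr(X\in S)>s$ and $\E[b_G(X)\mid X\in S]\le\mathcal F_G(s)+1/k$. By the law of large numbers, the certificate for $(S,k)$ meets the scope requirement with probability tending to one. Its half-length converges in probability to
\[
\frac{\int(v_++v_-)f_G+4/k}{2\Pr(X\in S)}\le\mathcal F_G(s)+\frac1k+\frac3{ks}.
\]
As $k$ is arbitrary, (i) follows.

\emph{Part (ii).} The function $b_G$ is continuous and $f_G>0$, so $\mathcal F_G(s)\to\inf b_G$ as $s\to0$. Thus (i) gives $\limsup L_K^*(G)\le\inf b_G$. Conversely, Lemma~\ref{lem:lower} with the truthful scenario gives $\inf b_G\le CL_K^*(G)$.

\emph{Part (iii).} If $G(\{0\})=0$, then $b_G$ is at least the minimum of $m$ on the support, which is positive. Otherwise, the posterior odds of a nonzero support point $y$ against $0$ are a positive constant times $e^{x'y}$.

If $0$ is in the convex hull of these points, then every $x$ has $x'y\ge0$ for some such $y$. The posterior mass at $0$ is then bounded away from one, so $\inf b_G>0$. If $0$ is not in the hull, some $x_0$ has $x_0'y<0$ for all such $y$, and $b_G(tx_0)\to0$ as $t\to\infty$. Now apply (ii).

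A flatness rule gives the cohorts with $\|X_g\|\le1$ a total weight at least equal to their share of the sample. This share has a positive limit, and $b_G$ is bounded away from zero on that ball unless $G(\{0\})=1$. So $\sum_g\lambda_gb_G(X_g)\ge c$ with probability tending to one, and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Constants here may depend on $\pi$ and $r$, and $K$ is large.

\emph{An honest interval.} Fix $y\in[0,1)$, with $y=0$ in design (i). Put
\[
T=\log K,\qquad t=\sqrt{2y\log K},\qquad\vartheta=K^{-1/4}.
\]
Let $\psi$ be smooth, even, nonincreasing in $|x|$ and supported on $[-1,1]$, with $\psi(0)=1$. Use the weights $u(x)=\psi(T(x+t))$, and write $\bar u=\E_0u(X)=K^{-y+o(1)}$.

Let $R(\mu)=\vartheta+\mu^2(\mu^2-a^2)^2/\vartheta$. For $|\mu|\le1/T$ we have $R(\mu)\ge|\mu|$, $\E_\mu u\le2\bar u$ and $\E_\mu\psi\ge c$. For $|\mu|>1/T$ we have $|\mu|\le T\mu^2$. Hence, for a constant $C_0$ and all $\mu$,
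\[
|\mu|\,\E_\mu u\le T\mu^2\,\E_\mu u+C_0\bar u\,R(\mu)\,\E_\mu\psi .
\]
Let $\mathsf Dv(x)=xv(x)-v'(x)$. Gaussian integration by parts gives $\E_\mu\mathsf Dv=\mu\,\E_\mu v$ and $\E_\mu[u(X)\varepsilon]=\rho\,\E_\mu u'$. Define
\[
w=M\{T\,\mathsf D^2u+C_0\bar u\,R(\mathsf D)\psi\},\qquad w_\pm=w\pm\rho u' .
\]
For each sign, the variables $h_{g\pm}=u(X_g)(M|\mu_g|\pm\varepsilon_g)-w_\pm(X_g)$ are independent and have nonpositive means at every parameter value.

Let $N$ count the cohorts with $|X_g+t|\le1/T$. For those cohorts $|\mu_g|\le t+1+|Z_g|$. Split expectations according to whether $Z_g^2+\varepsilon_g^2$ exceeds a large multiple of $T$. This gives, uniformly in the parameters,
\[
\sum_g\E\big[h_{g\pm}^2+w(X_g)^2\big]\le T^{C}\big(\E N+1+K\bar u^2/\vartheta^2\big).
\]
Since $\mathrm{Var}\,N\le\E N$, we have $\E N\le2N+8/\alpha$ with probability at least $1-\alpha/2$. By Chebyshev's inequality, for a large constant $C_1$, both sums $\sum_gh_{g\pm}$ are at most
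\[
\hat H=T^{C_1}\big(\sqrt{N+1}+\bar u\sqrt K/\vartheta\big)
\]
with probability at least $1-\alpha$. So \eqref{eq:ci} with slack $\hat H$ is honest.

\emph{Its length.} Under $G$ we have $\E N\le K^{1-y+o(1)}$, and $\sum_gu(X_g)\ge cK\bar u$ with probability tending to one. On the support of $G$, $R=\vartheta$. At each nonzero support point, $\E_\mu u\le2\bar uK^{-r-2\sqrt{ry}}$. Therefore
\[
\int wf_G\le\bar uK^{o(1)}\big(K^{-r-2\sqrt{ry}}+\vartheta\big).
\]
The second-moment bound controls the fluctuation of $\sum_gw(X_g)$. With probability tending to one,
\begin{equation}\label{eq:len}
|\CI|\le K^{o(1)}\big(K^{-r-2\sqrt{ry}}+K^{-(1-y)/2}+K^{-1/4}\big).
\end{equation}

Taking $y=0$ gives a flatness rule and proves the upper bounds in (i) and (iii). For (ii), note that $r_0$ solves $r+\sqrt{2r}=1/4$. If $r\ge r_0$, take $y=1/2$. If $r<r_0$, take $\sqrt y=\sqrt{1+2r}-2\sqrt r$. Then $y\in(1/2,1)$ and
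\begin{equation}\label{eq:balance}
r+2\sqrt{ry}=(1-y)/2=\gamma(r).
\end{equation}
In both cases \eqref{eq:len} gives the upper bound.

\emph{Lower bounds.} Proposition~\ref{prop:floor} gives $K^{-1/4+o(1)}$ in every case.

In design (i), the posterior odds of confounding are $\frac\pi{1-\pi}K^{-r}\cosh(ax)$. So $b_G\ge cK^{-r}$ everywhere, and Lemma~\ref{lem:mod}(a) with Theorem~\ref{thm:main}(i) gives $L_K^*(G)\ge K^{-r+o(1)}$.

In design (ii) the odds are $\frac\pi{1-\pi}K^{-r}e^{ax}$. Let $r<r_0$ and take $y$ as in \eqref{eq:balance}. Then $b_G(x)\ge cK^{-\gamma(r)}$ for $x\ge-t$, while $\Pr(X<-t)\le K^{-y}$. For $L=c'K^{-\gamma(r)}$ with $c'$ small,
\[
\int(L-b_G)_+^2f_G\le c'^2K^{-2\gamma(r)-y}=c'^2/K .
\]
The same two results give $L_K^*(G)\ge K^{-\gamma(r)+o(1)}$.

For (iii), with probability tending to one a share at least $c/a$ of the cohorts has $|X_g|\le1/a$. A flatness rule gives them at least that much weight, and $b_G\ge caK^{-r}$ there. So $\sum_g\lambda_gb_G(X_g)\ge cK^{-r}$. Lemma~\ref{lem:lower} with the truthful scenario gives a half-length of at least $cK^{-r}/a$.

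The last claim follows from Theorem~\ref{thm:main}(ii) with $A=a$.
\end{proof}

\end{document}
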